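# Computing the Optimal One-Sided Kolmogorov Error for Every Support Size in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the probability that a plan meets a deadline calls for replacing large discrete random variables by small ones. Cohen, Grinshpoun and Weiss showed that the best one-sided Kolmogorov approximation of a variable with $n$ values, for a prescribed support size, can be found in $O(n^3)$ time. Other techniques solve this problem in linear time on sorted input. Choosing the size, however, requires the optimal errors of many sizes, and repeating even a linear-time method for all of them takes quadratic time. We give a deterministic algorithm that computes the exact optimal errors of any $q$ sizes with $O(n\sqrt q\log^3 n)$ arithmetic operations and $O(n)$ memory. All sizes together thus take $O(n^{3/2}\log^3 n)$ time, after which an optimal approximation of any size $m\le n$ can be produced in $O(m\log(2n/m))$ time. We also show that the exponent is conditionally optimal. For any rational $0<\alpha\le1$, a polynomial improvement for $q=n^\alpha$ sizes would decide the satisfiability of arbitrary Boolean formulas with $v$ variables and size $S$ in time $2^{(1-\eta)v}S^{O(1)}$, for some $\eta>0$.

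## 1 Introduction

When task durations are uncertain, the chance of finishing a plan by time $T$ is $F_X(T)$, where $X$ is the makespan and $F_X$ is its cumulative distribution function (CDF). The tables that arise in computing $F_X$ quickly become too large to store. Cohen, Shimony and Weiss (2015) therefore proposed to shrink them while letting the CDF err in one direction only. Cohen, Grinshpoun and Weiss (2018) made this step optimal. Given a variable $X$ with $n$ values and a size $m$, their OptApprox algorithm finds a variable with at most $m$ values that attains the smallest one-sided error, $\varepsilon^*(X,m)$, in $O(n^3)$ time and $O(n^2)$ memory.

The problem for one size is now well understood. The same authors reduced the time to $O(n\log n)$ (Cohen, Grinshpoun, and Weiss 2022). The problem is also an instance of $m$-center on a line, so the algorithm of Frederickson (1991) solves it in $O(n)$ time when the support is sorted.

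These algorithms take $m$ as given. A planner that has to choose $m$ needs to know how the error depends on it, and solving each of $q$ sizes separately costs $O(qn)$. For the whole curve $m\mapsto\varepsilon^*(X,m)$ this is $O(n^2)$, and we know of no earlier subquadratic bound. We prove two results.

* The optimal errors of any $q$ sizes can be computed deterministically in $O(n\sqrt q\log^3n)$ time and $O(n)$ memory, counting an addition, subtraction or comparison of probabilities as one step (Theorems 4 and 5). This improves on $O(qn)$ once $q$ grows faster than $\log^6 n$, and it gives the whole curve in $O(n^{3/2}\log^3n)$ time.
* For every rational $\alpha\in(0,1]$, the resulting exponent $1+\alpha/2$ for $q=n^\alpha$ cannot be lowered unless the satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search (Theorem 8). Under this condition, $3/2$ is the exact exponent of the whole curve.

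The second result does not rest on the Exponential Time Hypothesis or its strong form. Subexponential algorithms for clauses of fixed width were announced in 2026 (see Kundu et al. 2026). To our knowledge, no algorithm of the kind that Theorem 8 would yield is known for unrestricted formulas.

Section 2 explains why a planner needs many sizes. Section 3 states the problem and develops the algorithm, and Section 4 proves the conditional lower bound. Section 5 relates the methods to earlier work.

## 2 A Motivating Example: Sharing Memory in a Task Tree

Consider a task tree with sequence and parallel nodes, whose primitive tasks have independent durations $X_1,\dots,X_r$. Suppose that each $X_i$ is replaced by a one-sided approximation with error $\varepsilon_i$. Once the other durations are fixed, meeting the deadline is a threshold condition on $X_i$. Replacing the variables one at a time therefore raises the probability of meeting any deadline by an amount between $0$ and $\sum_i\varepsilon_i$.

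With room for a fixed total number of table entries, one would choose sizes $m_i$ that minimize $\sum_i\varepsilon^*(X_i,m_i)$. The input to this allocation problem is the error curve of every task. These curves can be irregular. For a uniform variable on six values, the optimal errors for $m=1,\dots,6$ are
$$5/6,\quad 2/6,\quad 1/6,\quad 1/6,\quad 1/6,\quad 0.$$
The fourth and fifth entries buy nothing, while the sixth does. A planner that stops adding entries when the error stops falling can therefore miss the best allocation.

## 3 Optimal Approximation for Many Support Sizes

We first express the optimal error through a greedy walk on the values of the CDF. We then show how many sizes can share the work of following this walk.

### Problem Statement

Let $X$ have support $t_1<\dots<t_n$, and put $c_i=F_X(t_i)$. Logarithms are to base 2. The first definition is that of Cohen, Grinshpoun and Weiss (2018).

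**Definition 1.** Write $X\preceq_{\varepsilon,m}X'$ if $X'$ has at most $m$ values and $0\le F_{X'}(t)-F_X(t)\le\varepsilon$ for all $t$. The infimum of the $\varepsilon$ for which such an $X'$ exists is $\varepsilon^*(X,m)$.

The error is zero for $m\ge n$. Our problem is to compute $\varepsilon^*(X,m)$ for every $m$ in a given set $M\subseteq\{1,\dots,n-1\}$ of $q\ge1$ sizes.

**Definition 2.** Let $C$ be a finite set of reals and let $\lambda>0$. A subset of $C$ is *$\lambda$-separated* if its points are pairwise at least $\lambda$ apart. The *$\lambda$-chain* of $C$ starts at $\min C$ and moves from $x$ to the least point of $C$ that is at least $x+\lambda$, as long as there is one. For $\lambda\ge0$, the *$\lambda^+$-chain* uses "greater than $x+\lambda$" instead.

The $\lambda^+$-chain equals the $\lambda'$-chain for all $\lambda'$ slightly above $\lambda$. In this section $C=\{c_1,\dots,c_n\}$, and $N(\lambda)$ and $N(\lambda^+)$ denote the numbers of points in the two chains. The next lemma is the usual duality between covering and packing on a line.

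**Lemma 1.** *(a) If a $\lambda$-separated subset of a finite set has an $s$-th point, then so does the $\lambda$-chain, and the point of the chain is no larger.*

*(b) For $m<n$, we have $\varepsilon^*(X,m)=\max\{\lambda: N(\lambda)\ge m+1\}$.*

*(c) Given this number and the arrays $(t_i)$ and $(c_i)$, an optimal approximation can be written down in $O(m\log(2n/m))$ time.*

*Proof.* Part (a) follows by induction on $s$. It shows that the maximum $\theta$ in (b) exists and is the largest minimum gap of an $(m+1)$-point subset of $C$.

Suppose that $X\preceq_{\varepsilon,m}X'$. The function $F_{X'}$ takes at most $m$ nonzero values, and it is nonzero at every $t_i$. Hence a $\theta$-separated set of $m+1$ points contains $c_i<c_j$ with $F_{X'}(t_i)=F_{X'}(t_j)$. Then $c_j\le F_{X'}(t_i)\le c_i+\varepsilon$, so $\varepsilon\ge\theta$.

Conversely, the $\theta^+$-chain has indices $1=i_1<\dots<i_r$ with $r\le m$. Put $i_{r+1}=n+1$, and move the mass of $t_{i_s},\dots,t_{i_{s+1}-1}$ to $t_{i_s}$ for each $s$. The CDF never falls, and it rises by at most $\max_s(c_{i_{s+1}-1}-c_{i_s})\le\theta$. This proves (b).

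A doubling search finds $i_{s+1}$ in $O(1+\log(i_{s+1}-i_s))$ time. Summing over $s$ and using concavity gives (c). □

**Example 1.** Let $C=\{0.2,0.3,0.6,0.7,1\}$. The $0.4$-chain is $0.2,0.6,1$, and the $0.4^+$-chain is $0.2,0.7$. Thus $\varepsilon^*(X,2)=0.4$, which is attained by mass $0.6$ at $t_1$ and mass $0.4$ at $t_4$.

### The AllApprox Algorithm

Set $B=\lceil\sqrt q\log n\rceil$, and let $K$ be the least power of two with $KB\ge n$. Then $K=O(n/B)$. Divide the indices $1,\dots,n$ into $K$ consecutive *blocks* of length $B$. The last blocks may be short or empty.

**Definition 3.** Suppose that the $\lambda$-chain has $s$ indices in the first $k$ blocks, and that its next index is $p$, with $p=n+1$ if there is none. Its *state* after $k$ blocks is
$$\sigma_k(\lambda)=p-(n+1)s.$$
The state $\sigma_k(\lambda^+)$ is defined likewise. A *transition* is the computation of $\sigma_k$ from $\sigma_{k-1}$ at a given $\lambda$ or $\lambda^+$.

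The state determines $s$ and $p$, and it lies in a range of at most $(n+1)^2$ integers. We have $\sigma_0=1$ and $\sigma_K(\lambda)=(n+1)(1-N(\lambda))$. By Lemma 1(a), increasing $\lambda$ cannot increase $s$, and it cannot decrease $p$ while $s$ stays the same. So $\sigma_k$ is a nondecreasing step function. It is left-continuous because the chain is determined by tests of the form $c_j-c_i\ge\lambda$.

Call $c_j-c_i$ a *local difference* if $i<j$ lie in the same block. The local differences cut $(0,1]$ into $O(nB)$ intervals $(u,u']$, which we call *cells*.

**Lemma 2.** *The cells can be visited in increasing order in $O(nB\log n)$ time and $O(n)$ memory. During the visit to $(u,u']$, a transition takes $O(\log n)$ time, at any $\lambda\in(u,u']$ and at any $\lambda^+$ with $\lambda\in[u,u')$.*

*Proof.* During the visit to $(u,u']$, maintain a forest on the indices. The parent of $i$ is the least $j$ in its block with $c_j-c_i>u$, and $i$ is a root if there is none. At all the stated thresholds, the edges of the forest are exactly the chain steps that stay inside a block.

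Keep the differences $c_j-c_i$ of the edges in a heap. Its minimum is $u'$, except in the last cell, where it is empty. To reach the next cell, remove each edge $(i,j)$ of minimum difference, and add $(i,j+1)$ if $j+1$ is in the same block. A full sweep makes $O(nB)$ such changes.

Store each tree as its parenthesis string (Euler tour) in a balanced search tree with prefix sums. Changing a parent takes a constant number of splits and concatenations. The root of a node is read from the first symbol of its string, and its depth is a prefix sum. Each operation takes $O(\log n)$ time.

Consider a transition through block $k$ from the pair $(s,p)$. If $p$ is not in the block, nothing changes. Otherwise, find the root $r$ and the depth $d$ of $p$, add $d+1$ to $s$, and find the chain's successor of $r$ by binary search in $C$. □

Sweeps will locate the cell of each optimal error. Inside a cell, the steps between blocks still depend on $\lambda$. Resolving them one at a time, with a full chain for each comparison, could cost order $K^2$ transitions per size. The Narrow procedure avoids this. It searches for a substitute target that is cheap to compare with, and then checks whether the true target lies in the interval it found. Either answer gives progress.

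**Definition 4.** A *bracket* $(I,a)$ consists of an interval $I=(\lambda_0,\lambda_1]$ inside the current cell and an index $0\le a\le K$ such that $\sigma_a$ is constant on $I$. This constant is stored with the bracket. Let $\nu(k)$ be the largest power of two dividing $k$, and define
$$\beta_k(I)=\big\lceil\log\big(\sigma_k(\lambda_1)-\sigma_k(\lambda_0^+)+1\big)\big\rceil,\qquad
\Phi(I,a)=\sum_{a<k\le K}\nu(k)\,\big(1+\beta_k(I)\big).$$

The potential $\Phi$ cannot grow when $I$ shrinks or $a$ increases. In Algorithm 1, the target $\theta\in I$ is not known explicitly. It is accessed only through questions "is $\theta>\lambda$?" with $\lambda\in[\lambda_0,\lambda_1]$.

**Algorithm 1:** $\mathrm{Narrow}(\ell,(I,a),\theta)$, where $I=(\lambda_0,\lambda_1]$

1. If $a=K$, return $(I,a)$.
2. Let $k$ be the least multiple of $2^\ell$ above $a$. Compute $y_0=\sigma_k(\lambda_0^+)$ and $y_1=\sigma_k(\lambda_1)$.
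3. If $y_0=y_1$, return $(I,k)$.
4. Put $y=\lfloor(y_0+y_1)/2\rfloor$, and let $\theta'$ denote $\max\{\lambda\in I:\sigma_k(\lambda)\le y\}$.
5. If $\ell=0$, compute $\theta'$ and put $(I',a')=((\lambda_0,\theta'],a)$. Otherwise, obtain $(I',a')$ from $(I,a)$ by applying $\mathrm{Narrow}(\ell-1,\cdot,\theta')$ twice in succession.
6. Write $I'=(\lambda_0',\lambda_1']$. If $\theta\le\lambda_0'$, return $((\lambda_0,\lambda_0'],a)$. If $\theta>\lambda_1'$, return $((\lambda_1',\lambda_1],a)$. Otherwise, return $(I',a')$.

**Lemma 3.** *Let $0\le\ell\le\log K$, $a<K$ and $\theta\in I$. Narrow returns a bracket whose interval contains $\theta$ and lies in $I$, and whose potential is at most $\Phi(I,a)-2^\ell$. It asks at most two questions about $\theta$, and apart from these takes $O((\ell+1)2^\ell\log n)$ time.*

*Proof.* We use induction on $\ell$. We have $k\le K$, $k-a\le2^\ell$ and $\nu(k)\ge2^\ell$. A return in line 3 removes the $k$-th term of $\Phi$, which suffices.

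Otherwise $y_0\le y<y_1$, and $\theta'$ exists by left-continuity. On a subinterval of $(\lambda_0,\theta']$ the values of $\sigma_k$ lie in $[y_0,y]$. On a subinterval of $(\theta',\lambda_1]$ they lie in $[y+1,y_1]$. Passing to either kind of subinterval lowers $\beta_k$ by at least one, and hence lowers $\Phi$ by at least $2^\ell$.

After line 5 we have $\theta'\in I'\subseteq I$ and $\Phi(I',a')\le\Phi(I,a)-2^\ell$. For $\ell=0$ this was just shown. For $\ell>0$, each of the two calls gains $2^{\ell-1}$, unless the first already reaches index $K$. In that case the gain is at least $\nu(K)=K\ge2^\ell$.

The first two intervals in line 6 lie in $(\lambda_0,\theta']$ and $(\theta',\lambda_1]$, respectively. So all three outcomes have the required gain, and the returned interval contains $\theta$.

It remains to bound the time. Line 2 takes at most $2\cdot2^\ell$ transitions, starting from the stored state.

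Suppose that $\ell=0$ and line 5 is reached. Then $k=a+1$, and the chain visits the same nonempty set of indices in block $k$ for all $\lambda\in I$. Let $r$ be the last of them, and let $s$ be the number of chain indices up to and including $r$. The condition $\sigma_k(\lambda)\le y$ says that the successor of $r$ is at most $j=y+(n+1)s$. Since $y_0\le y<y_1$, we have $r<j\le n$, and so $\theta'=c_j-c_r$.

Suppose that $\ell>0$. For $\lambda\in[\lambda_0,\lambda_1)$, we have $\theta'>\lambda$ exactly when $\sigma_k(\lambda^+)\le y$. For $\lambda=\lambda_1$ the answer is no. Each of the at most four questions about $\theta'$ thus takes at most $2^\ell$ transitions from the state stored with $(I,a)$. The time satisfies $T(\ell)\le2T(\ell-1)+O(2^\ell\log n)$, which gives the bound. □

By Lemma 1(b), questions about the optimal error can be answered by the rule
$$\varepsilon^*(X,m)>\lambda\iff N(\lambda^+)\ge m+1.\tag{1}$$
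During the visit to $(u,u']$, this takes $K$ transitions for any $\lambda\in[u,u')$.

**Algorithm 2:** $\mathrm{AllApprox}(X,M)$

1. Sort the support, compute $C$, and sweep once to count the cells.
2. For all $m\in M$ together, run a binary search on cell numbers for the last cell $(u,u']$ with $\varepsilon^*(X,m)>u$. Each round uses one sweep, in which every $m$ applies (1) at the left end of the cell it is probing.
3. Sweep once more. On reaching the cell $I$ found for $m$, start from $(I,0)$ and apply $\mathrm{Narrow}(\log K,\cdot,\varepsilon^*(X,m))$ until the index of the bracket is $K$. Report the right end of its interval.

**Theorem 4.** *AllApprox reports $\varepsilon^*(X,m)$ for every $m\in M$.*

*Proof.* The number $\theta=\varepsilon^*(X,m)$ lies in $(0,1)$, so line 2 finds the cell that contains it. In line 3, a question at the right end of this cell has the answer no, and all other questions are answered by (1). By Lemma 3 the loop ends, with an interval $(\lambda_0,\lambda_1]$ that contains $\theta$ and on which $\sigma_K$ is constant. Then $N(\lambda_1)=N(\theta)\ge m+1$, and Lemma 1(b) gives $\lambda_1=\theta$. □

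**Theorem 5.** *With unit-cost addition, subtraction and comparison of probabilities, AllApprox takes $O(n\sqrt q\log^3n)$ time and $O(n)$ memory. In particular, it computes the optimal errors of all sizes in $O(n^{3/2}\log^3n)$ time.*

*Proof.* There are $O(\log n)$ sweeps, which cost $O(nB\log^2n)$ in total. The tests in line 2, including sorting the probes in each round, cost $O(qK\log^2n)$.

In line 3, $\sum_{k\le K}\nu(k)=K(1+\frac12\log K)$ and $\beta_k=O(\log n)$, so the initial potential is $O(K\log^2n)$. Each call lowers it by at least $K$ and takes $O(K\log^2n)$ time, including its two questions. One size therefore costs $O(K\log^4n)$. The total is
$$O\big(nB\log^2n+q(n/B)\log^4n\big)=O(n\sqrt q\log^3n).$$
The forest, the heap, the $q$ binary searches and the recursion stack fit in $O(n)$ words. □

## 4 A Matching Conditional Lower Bound

We now encode a Boolean formula in the set of CDF values. The middle of the set is close to a grid. A chain crosses it along an arithmetic progression, and is displaced by one grid site if it meets a satisfying assignment. The two ends of the set guide each chain to its progression and make the displacement visible in the length of the chain.

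### Steering Many Chains with Few Points

The main difficulty is to steer about $W^2$ chains to prescribed places with little more than $W^2$ points. We use grids of decreasing spacing, and give each chain control of one point in each grid.

**Lemma 6.** *Let $W=2^k$ with $k\ge2$, let $0<\mu\le1$, and put $D=4k^2W$ and $\tau=\mu/D$. Consider a set of requests $\rho$, each with an odd positive integer $\ell_\rho<W$ and two integers $g_\rho,g'_\rho\in[0,\ell_\rho/2)$. Suppose that the maps $\rho\mapsto(\ell_\rho,g_\rho)$ and $\rho\mapsto(\ell_\rho,g'_\rho)$ are both injective.*

*With $W^{O(1)}$ operations one can find numbers $\delta_\rho\in\{0,\tau,\dots,(D-1)\tau\}$ and sets $A,A'$ such that the $(\ell_\rho-\delta_\rho)$-chains of $A$ and $A'$ end at $-2g_\rho$ and $-2g'_\rho$, respectively. Each set has $O(k^3W^2)$ points, has maximum $0$, lies in $\mathbb Z+\frac\tau2\mathbb Z$, and has gaps of at most $W$.*

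*Proof.* We describe the sets, determine how a chain crosses them, plan a route for each request, and finally make the plans compatible.

**Step 1: the sets.** Each set consists of levels $k,k-1,\dots,1$ from left to right, and ends at $0$. Level $k$ is a single point. For $j<k$, put
$$V_j=W/2^j,\qquad T_j=3V_j(2^{j-1}D+1).$$
Level $j$ has sites $0,\dots,T_j$, and its site $0$ is the last point of level $j+1$.

The *labels* of level $j$ are the $2^{j-1}D$ numbers $\omega+d\tau$, with $\omega$ odd, $0<\omega<2^j$ and $0\le d<D$. They lie in $[1,2^j-\tau]$ and differ pairwise by at least $\tau$. Consecutive sites are $2^j$ apart, except that the gap before site $3V_jr$ is shortened by the $r$-th smallest label, for $r=1,\dots,2^{j-1}D$.

The $V_j$ sites after a short gap form its *window*. Some window sites will be *marked*, which moves them left by $\tau/2$. The sets $A$ and $A'$ differ only in their marks. Each level has $O(DW)$ sites, so both sets have the stated size and form.

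**Step 2: crossing a level.** Fix an odd $\ell<W$ and $0\le d<D$. Put $\lambda=\ell-d\tau$ and $a_j=\lceil\ell/2^j\rceil$. For $j<k$ we have $a_j\le V_j$ and $\lambda=a_j2^j-f$, where $f$ is a label of level $j$. Call it the chain's *own* label.

Consider a step from a site $u$ with $u+a_j\le T_j$. Site $u+a_j-1$ is at distance at most $(a_j-1)2^j+\tau/2<\lambda$. There are two cases.

* **No short gap lies between $u$ and $u+a_j$.** Their distance is at least $a_j2^j-\tau/2>\lambda$, so the chain moves to $u+a_j$.
* **A gap with label $f'$ lies between them.** Then $u$ is unmarked. The distance is $a_j2^j-f'$, less $\tau/2$ if $u+a_j$ is marked. The chain moves to $u+a_j$ if $f'<f$, or if $f'=f$ and that site is unmarked. Otherwise it *skips* to $u+a_j+1$, whose distance exceeds $a_j2^j$.

Short gaps are $3V_j$ sites apart, so each is crossed by exactly one step, and that step is of the second kind.

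The last $V_j$ sites of the level are unmarked and evenly spaced. The chain therefore leaves the level from a site $T_j-i_j$ with $0\le i_j<a_j$. Call $i_j$ its *exit number*. At level $k$ we have $a_k=1$ and $i_k=0$.

For an integer $i$, the conditions $i<a_{j+1}$, $i2^{j+1}<\ell$ and $2i<a_j$ are equivalent. Hence, after leaving level $j+1$, the chain lands on site $a_j-2i_{j+1}\in[1,a_j]$ of level $j$. Let $E_j$ be the number of labels above $f$, and let $e_j\in\{0,1\}$ indicate a skip at the chain's own gap. Counting sites modulo $a_j$ gives
$$2i_{j+1}\equiv i_j-T_j+E_j+e_j\pmod{a_j}.\tag{2}$$

The labels increase along the level, so there is no skip before the chain's own gap. At that gap, $u+a_j$ is the unique site among the first $a_j$ of the window that is congruent to $-2i_{j+1}$ modulo $a_j$. Call it the *control site*. We have $e_j=1$ exactly when it is marked. No other mark affects which sites of this level the chain visits.

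**Step 3: a plan.** Given $\ell$, $d$ and a target $i_1\in[0,\ell/2)$, define for $j=1,\dots,k-1$
$$y_j=(i_j-T_j+E_j)\bmod a_j,\qquad e_j=y_j\bmod2,\qquad i_{j+1}=\tfrac12\big((y_j+e_j)\bmod a_j\big).$$
The number $y_j+e_j$ is even and at most $a_j$. So $i_{j+1}$ is an integer in $[0,a_{j+1})$, and (2) holds. In particular $i_k=0$.

The plan specifies one control site in each level. Suppose that each of these is marked exactly when the planned $e_j$ is $1$. Descending induction on $j$, using (2), shows that the chain has the planned exit numbers. It thus ends at $-2i_1$.

For fixed $\ell$ and $d$, equation (2) also shows that each value of $i_{j+1}$ arises from at most two values of $i_j$, and so from at most $2^j$ targets.

**Step 4: compatible plans.** Fix $d$. Two requests *conflict* if their plans for this $d$ share a control site in $A$ or in $A'$.

A control site in level $j$ determines the label, and so determines $\ell\bmod2^j$. This leaves $W/2^j$ values of $\ell$. For each of them the site determines $i_{j+1}$, because $0\le2i_{j+1}<a_j$, and this leaves at most $2^j$ targets. By injectivity, at most $W$ requests share the site. Each request has $2(k-1)$ control sites, so it conflicts with fewer than $2kW$ others.

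For $d=0,\dots,D-1$ in turn, choose a maximal conflict-free set among the unassigned requests, and assign $\delta_\rho=d\tau$ to its members. Each round takes at least a $1/(2kW)$ fraction of those remaining. There are at most $W^2$ requests, and
$$W^2\big(1-1/(2kW)\big)^{D}\le4^k\exp(-2k)<1,$$
so all are assigned.

Requests with different $d$ have control sites in different windows. Thus no control site is shared, and we can mark each one as its plan requires. Every step takes $W^{O(1)}$ operations. □

### Evaluating a Formula Along a Chain

Consider a row of sites, divided into consecutive *zones*, in which each site has a set of allowed integer *heights*. A walker moves to the right and visits at least one site in every zone. At each visited site it rises to the least allowed height that is at least its current one.

Let $\psi$ be a formula with binary AND and OR gates, and let $H(\psi)$ be its number of OR gates. Each leaf and each gate gets one zone. Some sites in the zone of a leaf are declared *bad*, and the leaf counts as true if the walker visits none of them.

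**Lemma 7.** *For every integer $a$, the zones can be ordered and given allowed heights in $[a,a+H(\psi)+1]$ so that the following holds. A walker entering at height $a$ always finds an allowed height. It leaves at height $a+H(\psi)$ if $\psi$ is true, and at height $a+H(\psi)+1$ otherwise. Each site has at most $\operatorname{depth}(\psi)+2$ heights. The order depends only on $\psi$, and every subformula occupies consecutive zones, starting with its leftmost leaf.*

*Proof.* For a leaf, allow $a+1$ at all sites and $a$ at the sites that are not bad.

For a gate with inputs $\psi_1,\psi_2$, put $H=H(\psi)$ and $a_1=a+H(\psi_1)$. Begin with the construction for $(\psi_1,a)$. The walker leaves it at height $a_1$ if $\psi_1$ is true, and at height $a_1+1$ otherwise.

**Case AND.** Append a zone with heights $\{a_1,a+H+1\}$. Then append the construction for $(\psi_2,a_1)$, with the height $a+H+1$ added at every site. If $\psi_1$ is false, the walker rises to $a+H+1$ and stays there. Otherwise it evaluates $\psi_2$, and the added height has no effect because no original height exceeds it.

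**Case OR.** Append the construction for $(\psi_2,a_1+1)$, with the height $a_1$ added at every site. Then append a zone with heights $\{a+H,a+H+1\}$. If $\psi_1$ is true, the walker stays at $a_1$ until the last zone, where it rises to $a+H$. Otherwise it evaluates $\psi_2$ above the added height, and $a_1+1+H(\psi_2)=a+H$.

In both cases a gate adds at most one height to each site of its inputs. □

### The Reduction

Formulas below have binary AND and OR gates and arbitrary negations, and their size is their number of leaves. Running times refer to the word RAM.

**Theorem 8.** *Let $\alpha\in(0,1]$ be rational and let $\gamma>0$. Suppose that the optimal errors of any $q\le n^\alpha$ given sizes can be computed in $O(n^{1+\alpha/2-\gamma})$ time, for variables with $n$ values whose probabilities have a polynomially bounded common denominator. Then, for some $\eta>0$, the satisfiability of formulas with $v$ variables and size $S$ can be decided in $2^{(1-\eta)v}S^{O(1)}$ time.*

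*Proof.* We may assume that $\gamma<\alpha/2$ and that $v$ is large. Put $b=\lfloor\xi v\rfloor$ and $b'=\lceil(2/\alpha-1)b\rceil$, for a small constant $\xi>0$ fixed below. Split the variables of the formula $\varphi$ into groups $x,y,z,w$ of sizes $b$, $b$, $b'$ and $v-2b-b'$. We build one instance for each assignment to $w$.

**Step 1: assignments as progressions.** Take the odd primes in increasing order until $\sum_p\lfloor\log p\rfloor\ge b$. Let $R$ be their product and $P$ the largest of them. There are $o(b)$ such primes and $P=b^{O(1)}$, so $R=2^{b+o(b)}$.

For an integer $r$, concatenate the $\lfloor\log p\rfloor$ low-order bits of the residues $r\bmod p$, and let $\operatorname{dec}(r)$ be the first $b$ bits. Each bit depends on $r$ modulo a single prime. By the Chinese remainder theorem, $\operatorname{dec}$ maps $\{0,\dots,R-1\}$ onto $\{0,1\}^b$.

Put $Y=2(S+1)P$ and $L_0=(2Y+1)R$, and let $W$ be the least power of two above $6L_0$. A *layer* consists of $L_0$ consecutive sites, with *offsets* $0,\dots,L_0-1$. A zone consists of $P$ layers. A *line* is a modulus $L=L_0+s$, with $s$ even and $0\le s<2R$, together with a residue class of sites modulo $L$. Every such $L$ is odd and less than $2L_0$, so every line visits every zone.

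Push the negations of $\neg\varphi$ to its leaves, and form
$$\Psi=\bigwedge_{z\in\{0,1\}^{b'}}\big(\mathit{miss}_z\vee\neg\varphi(x,y,z,w)\big),$$
where each $\mathit{miss}_z$ is a new leaf and the conjunction is a balanced tree. Lay out the zones as in Lemma 7. The term for $z$ occupies fewer than $Y$ consecutive layers. Number them from $0$, and choose the bad sites as follows.

* For $\mathit{miss}_z$, they are the sites at offsets $0,\dots,R-1$ in layer $0$.
* For a literal of $z$ or $w$, no site is bad if the literal is true, and all sites of its zone are bad if it is false.
* For a literal of $x$ whose bit belongs to the prime $p$, choose a layer $\kappa\equiv0\pmod p$ in its zone. The bad sites are those of this layer whose offset $o$ makes the literal false under $x=\operatorname{dec}(o)$.
* For a literal of $y$, do the same with $\kappa\equiv1\pmod p$ and $y=\operatorname{dec}(o)$.

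If $\mathit{miss}_z$ is false for a line, then the line visits layer $0$ at an offset $r<R$. It visits each layer $\kappa<Y$ exactly once, at offset $r+\kappa s<L_0$. Every literal leaf of this term then takes its value under $x=\operatorname{dec}(r)$ and $y=\operatorname{dec}(r+s)$.

Since $R$ is odd, the allowed values of $s$ cover all residues modulo $R$. So for each $z$, every pair $(x,y)$ occurs on some line. Therefore $\varphi$ is satisfiable with the given $w$ exactly when $\Psi$ is false on some line.

**Step 2: the middle of the point set.** Put $H=H(\Psi)$ and $\mu=1/(H+1)$. Form a row of sites $0,\dots,\Lambda$ from three parts:

* $\lceil W^{2/\alpha}\rceil$ sites that allow only height $0$;
* the zones given by Lemma 7 for $(\Psi,0)$;
* $2L_0$ sites that allow only height $H$.

For each height $h$ allowed at site $i$, create the point $3i+h\mu$. Note that $0\le h\mu\le1$.

Let $\lambda=3L-\delta$ with $0\le\delta<\mu$. From height $h$ at site $i$, a $\lambda$-chain moves to the least allowed height that is at least $h$ at site $i+L$. If there is none, it moves to the lowest point of site $i+L+1$.

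A chain that joins a line in the first part thus behaves as the walker of Lemma 7. If $\Psi$ is true on the line, the chain stays on it throughout the row. If $\Psi$ is false, the chain reaches the last part at height $H+1$ and is displaced by exactly one site to the right.

**Step 3: the two ends.** For each line, choose $u,u'\in[1,L]$ such that sites $u$ and $\Lambda-u'$ lie on it. Make a request with
$$\ell=3L,\qquad g=\lceil3(L-u)/2\rceil,\qquad g'=\lceil3(L-u')/2\rceil.$$
These satisfy the assumptions of Lemma 6, since for fixed $L$ each of $g$ and $g'$ determines the line. Apply that lemma. Let $C$ be the union of $A$, the middle points, and the reflected set $3\Lambda+H\mu-A'$.

Fix a line, and let $\lambda=3L-\delta_\rho$ be its threshold. The $\lambda$-chain of $C$ leaves $A$ from $-2g$. Since $-2g+\lambda\in(3u-2,3u]$, its next point is site $u$. Say that this is its $n_1$-th point. In the same way, the chain that runs leftward from $\max C$ reaches site $\Lambda-u'$, say as its $n_2$-th point. Put
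$$t=(\Lambda-u'-u)/L,\qquad m=n_1+t+n_2-2.$$

If $\Psi$ is true on the line, then the $(n_1+t)$-th point of the rightward chain is site $\Lambda-u'$. Joining the two chains there gives $m+1$ points that are $\lambda$-separated.

If $\Psi$ is false, that point is site $\Lambda-u'+1$. Suppose that $C$ had a $\lambda$-separated subset of $m+1$ points. By Lemma 1(a), its $(n_1+t)$-th point would be at or beyond site $\Lambda-u'+1$. This is also its $n_2$-th point from the right, so by the mirror image of Lemma 1(a) it would be at or before site $\Lambda-u'$. This is impossible.

Write $C=\{\zeta_1<\dots<\zeta_n\}$, and put $\zeta_0=\zeta_1-1$ and $\Delta=\zeta_n-\zeta_0$. Define $X$ by $\Pr(X=i)=(\zeta_i-\zeta_{i-1})/\Delta$. Its CDF values are a translate of $C/\Delta$, so Lemma 1 gives
$$\Psi\text{ is true on the line}\iff\varepsilon^*(X,m)\ge\lambda/\Delta.$$
One size per line therefore decides whether $\varphi$ is satisfiable with the given $w$.

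**Step 4: running time.** There are at most $W^2$ lines, and $W^2\le n^\alpha$ by the length of the first part. The formula $\Psi$ has $O(2^{b'}S)$ zones and depth at most $b'+S$. As $W=2^{b+o(b)}\cdot O(S)$, we obtain
$$n\le2^{2b/\alpha+o(b)}S^{O(1)}.$$
All points are multiples of $1/(2D(H+1))$, and $D$, $H$ and $\Delta$ are $O(n^2)$. So the probabilities have a polynomially bounded common denominator.

The numbers $H$ and $\Lambda$ do not depend on $w$. Hence neither do $A$, $A'$, the thresholds and the sizes $m$. We compute them once, in $2^{O(b)}S^{O(1)}$ time. Choose $\xi$ so small that this is at most $2^{v/2}S^{O(1)}$ and that $2b+b'\le v$.

Each instance is built in time nearly linear in $n$. Since $2b/\alpha+b\le2b+b'$, building and solving it takes
$$O(n^{1+\alpha/2-\gamma})\le2^{2b+b'-2\gamma b/\alpha+o(b)}S^{O(1)}$$
time. Summed over all $w$, this is $2^{v-2\gamma b/\alpha+o(v)}S^{O(1)}$. The theorem follows with $\eta=\min\{1/2,\gamma\xi/\alpha\}$. □

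The case $\alpha=1$ shows that computing the whole error curve in $O(n^{3/2-\gamma})$ time would have the same consequence.

## 5 Discussion and Related Work

The approximation problem, and the use of consecutive groups of support points, are due to Cohen, Grinshpoun and Weiss (2018). Their later work gives faster algorithms for a prescribed size and also treats the two-sided distance (Cohen and Weiss 2019; Cohen, Grinshpoun, and Weiss 2022; 2024).

By Lemma 1, $\varepsilon^*(X,m)$ is the least common length of $m$ intervals that cover the CDF values. Every finite set of reals is an affine image of a set of CDF values. Our bounds therefore also apply to computing the one-dimensional $k$-center radius for many values of $k$. For one value and sorted input, that problem takes linear time (Frederickson 1991; see also Fournier and Vigneron 2011), or $O(k^2\log^2n)$ time (see Chen, Li, and Wang 2013; Abrahamsen et al. 2017). Han, Narahari and Choi (1992) solve the related chain partitioning problem in $O(n+k^{1+\epsilon})$ time. Summed over all $k$, each of these bounds is at least quadratic.

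Several of our ingredients have earlier sources. Searching for an unknown optimum through feasibility tests is parametric search (Megiddo 1983). Jumping across blocks whose internal comparisons are settled is central to Frederickson's method (Frederickson and Zhou 2017). Maintaining the short greedy steps in a dynamic forest, to serve many *given* thresholds, is known from programming contests, for example Codeforces problem 1039E. Running many binary searches together is also a standard contest technique, and the Euler-tour representation follows Henzinger and King (1999). In our problem the thresholds are unknown real numbers, and Narrow finds them with polylogarithmic overhead.

Basing lower bounds on the satisfiability of general formulas follows Abboud et al. (2016). Lemma 7 is a version of the known simulation of formulas by order-preserving branching programs (Barrington et al. 1998). The steering construction of Lemma 6 is what lets one random variable carry almost $n$ such simulations, and this is what yields the exponent $3/2$.

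The results have limits. For a single size, the linear-time algorithm remains faster than ours. The lower bound is conditional and does not address logarithmic factors, and we have not evaluated AllApprox experimentally. It remains open whether $O(n\sqrt q)$ time is attainable on sorted input, which would contain Frederickson's bound as the case $q=1$.

## References

Abboud, A.; Hansen, T. D.; Vassilevska Williams, V.; and Williams, R. 2016. Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made. In *STOC*.

Abrahamsen, M.; de Berg, M.; Buchin, K.; Mehr, M.; and Mehrabi, A. D. 2017. Range-clustering queries. arXiv:1705.06242.

Barrington, D. A. M.; Lu, C.-J.; Miltersen, P. B.; and Skyum, S. 1998. Searching constant width mazes captures the $AC^0$ hierarchy. In *STACS*.

Chen, D. Z.; Li, J.; and Wang, H. 2013. Efficient algorithms for the one-dimensional $k$-center problem. arXiv:1301.7512.

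Cohen, L., and Weiss, G. 2019. Efficient optimal approximation of discrete random variables for estimation of probabilities of missing deadlines. In *AAAI*.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2018. Optimal approximation of random variables for estimating the probability of meeting a plan deadline. In *AAAI*.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2022. Efficient one sided Kolmogorov approximation. arXiv:2207.07916.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2024. Efficient optimal Kolmogorov approximation of random variables. *Artificial Intelligence* 329.

Cohen, L.; Shimony, S. E.; and Weiss, G. 2015. Estimating the probability of meeting a deadline in hierarchical plans. In *IJCAI*, 1551–1557.

Fournier, H., and Vigneron, A. 2011. Fitting a step function to a point set. *Algorithmica* 60(1):95–109.

Frederickson, G. N. 1991. Parametric search and locating supply centers in trees. In *WADS*, 299–319.

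Frederickson, G. N., and Zhou, S. 2017. Optimal parametric search for path and tree partitioning. arXiv:1711.00599.

Han, Y.; Narahari, B.; and Choi, H.-A. 1992. Mapping a chain task to chained processors. *Information Processing Letters* 44(3):141–148.

Henzinger, M. R., and King, V. 1999. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *Journal of the ACM* 46(4):502–516.

Kundu, M.; Panolan, F.; Saurabh, S.; Xue, J.; and Zehavi, M. 2026. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* 30(4):852–865.
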